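\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{Rounding Gromov--Wasserstein Couplings:\\ The Integrality Gap Exponent of Every Operator-Norm Graph Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gromov--Wasserstein methods compare two graphs through a coupling of their nodes instead of a bijection. We determine how much this relaxation can underestimate the distance when the discrepancy is measured in an $\ell_p\to\ell_q$ operator norm. Write $t$ for the normalized relaxed distance. For the local edit distance, Breitung, Gervens and Grohe showed that the worst-case bijective distance lies between the orders $t^{2/3}$ and $\sqrt{t\log(1/t)}$. We close this gap with a polynomial-time rounding that achieves $13\,t^{2/3}$. For the spectral distance, we construct graphs showing that their upper bound $O(\sqrt t)$ is optimal up to a factor $\sqrt{\log(1/t)}$. We then find the optimal exponent for every $p$ and $q$. With $r=\max\{q,p/(p-1)\}$, it is $1/r$ for $r\le2$, it is $1/2$ for $2\le r<\infty$, and it jumps to $2/3$ at $r=\infty$, apart from the trivial case $(p,q)=(1,\infty)$.
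\end{abstract}

\section{Introduction}

A standard way to compare two graphs of the same order is to match their nodes by a bijection and measure the difference of the aligned adjacency matrices. Operator norms are natural measures in graph learning, since they give the largest possible disagreement between the outputs of one aggregation step on the two graphs. The spectral norm bounds the mean-square disagreement and is used in the stability theory of graph neural networks \cite{GBR}. The $\ell_\infty\to\ell_\infty$ norm bounds the disagreement at the worst node. It gives the \textit{local edit distance}, which is the largest number of edge edits needed at a single node \cite{GG}.

The Gromov--Wasserstein framework \cite{Memoli} replaces bijections by couplings. This permits continuous optimization and the comparison of graphs of different orders, and it is widely used for graph matching and classification \cite{PCS,Vayer,Xu}. When a node correspondence is required, the coupling has to be rounded. One would then like to know how good a bijection is guaranteed by a good coupling, independently of the number of nodes. Breitung, Gervens and Grohe \cite{BGG} defined the relaxation for every operator norm and studied this \textit{integrality gap} problem. They proved bounds in both directions for the local edit and spectral distances, but the bounds do not match. We determine the optimal exponent for these two distances and for every other operator norm.

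\subsection{Notation and Definitions}

Let $G$ and $H$ be simple undirected graphs on disjoint node sets $V$ and $W$ of size $n$, with adjacency matrices $A$ and $B$. We write $\DS$ for the set of doubly stochastic matrices indexed by $V\times W$, and we call its elements \textit{couplings}. A bijection $\pi:V\to W$ is identified with its permutation matrix $\Pi$ and with the set of pairs $(x,\pi x)$. The support of a coupling is viewed as a bipartite graph on $V\cup W$. By the Birkhoff--von Neumann theorem, every $Q\in\DS$ is the expectation of a random bijection contained in $\supp Q$.

For pairs $e=(x,y)$ and $e'=(v,w)$ in $V\times W$, put
\[
D(e,e')=A(x,v)-B(y,w).
\]
This kernel is symmetric, and $|D|\le1$. A coupling $Q$ defines the probability measure $\mu_Q=Q/n$ and the operator
\[
(T_Qg)(e)=\sum_{e'}D(e,e')\,g(e')\,\mu_Q(e').
\]

\begin{Def}[Operator-Norm Distances \cite{GG,BGG}]
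For $p,q\in[1,\infty]$, the \textit{cost} $c_{p\to q}(Q)$ is the norm of $T_Q$ from real $L_p(\mu_Q)$ to $L_q(\mu_Q)$. The bijective and relaxed distances are
\[
\delta_{p\to q}(G,H)=\min_{\pi}c_{p\to q}(\Pi),\qquad
\delta^{\OT}_{p\to q}(G,H)=\inf_{Q\in\DS}c_{p\to q}(Q).
\]
\end{Def}

Clearly $\delta^{\OT}_{p\to q}\le\delta_{p\to q}$. A \textit{mismatch} of $\pi$ at $v$ is a node $x$ with $A(x,v)\ne B(\pi x,\pi v)$. The largest number of mismatches at a node is $n\,c_{1\to1}(\Pi)$, so $\delta_{1\to1}=\delta_{\infty\to\infty}$ is the normalized local edit distance. The normalized spectral distance is $\delta_{2\to2}$. The distances $\delta_{\infty\to1}$ and $\delta^{\OT}_{\infty\to1}$ agree with the bijective and fractional cut distances up to a factor of $4$.

\begin{Def}[Gap Exponent]
The \textit{gap exponent} $\theta(p,q)$ is the supremum of all $\theta\in(0,1]$ for which there is a constant $C$ such that
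\[
\delta_{p\to q}(G,H)\le C\,\delta^{\OT}_{p\to q}(G,H)^{\theta}
\]
for all $n$ and all graphs $G,H$ of order $n$.
\end{Def}

We denote the conjugate exponent of $s$ by $s'$, so that $1/s+1/s'=1$. Throughout,
\[
r=\max\{q,p'\}.
\]

\subsection{Main Results}

Our main theorem gives the gap exponent of every operator norm.

\begin{Thm}\label{thm:main}
For all $p,q\in[1,\infty]$,
\[
\theta(p,q)=
\begin{cases}
1/r & \text{if } 1\le r\le2,\\
1/2 & \text{if } 2\le r<\infty,\\
2/3 & \text{if } r=\infty \text{ and } (p,q)\ne(1,\infty),\\
1 & \text{if } (p,q)=(1,\infty).
\end{cases}
\]
In particular, $\theta(p,p)=1/2$ for $1<p<\infty$, while $\theta(1,1)=\theta(\infty,\infty)=2/3$.
\end{Thm}

It rests on three new results. The first determines the gap of the local edit distance up to a constant factor.

\begin{Thm}\label{thm:local}
For every $Q\in\DS$ there is a bijection with $c_{1\to1}(\Pi)\le13\,c_{1\to1}(Q)^{2/3}$. If $Q$ is rational, it can be found in deterministic polynomial time.
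\end{Thm}

The second gives graphs that are very close in the relaxed spectral distance, although every bijection has linearly many mismatches at some node.

\begin{Thm}\label{thm:lower}
For infinitely many $n$ there are graphs $G,H$ of order $n$ with
\[
\delta^{\OT}_{2\to2}(G,H)\le\frac{\sqrt2\,\log_2n}{n}
\qquad\text{and}\qquad
\delta_{p\to q}(G,H)\ge\frac{n^{-1/r}}{80}\quad\text{for all }p,q\in[1,\infty].
\]
\end{Thm}

For these graphs, $t=\delta^{\OT}_{2\to2}$ tends to $0$ and $\delta_{2\to2}=\Omega\big(\sqrt{t/\log(1/t)}\big)$. The third result shows that no finite value of $r$ is worse, up to logarithms.

\begin{Thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $r<\infty$ and $Q\in\DS$ has $c_{p\to q}(Q)=t>0$, then some bijection satisfies
\[
c_{p\to q}(\Pi)\le C\,r^{3/2}\sqrt t\,\log_2(2/t).
\]
\end{Thm}

The proofs of the two upper bounds apply without change to symmetric matrices $A,B$ with entries in $[0,1]$, such as normalized distance matrices.

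\subsection{Related Work}

For the edit distance, Pikhurko \cite{Pikhurko} bounded the integrality gap by $3$, and this was improved to $2$ in \cite{BGG}. For the cut distance, Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV} obtained the exponent $1/67$, and Lov\'asz conjectured a linear bound with constant $2$ \cite[Conjecture 9.28]{Lovasz}.

The closest work is that of Breitung, Gervens and Grohe \cite{BGG}. With $t$ the corresponding relaxed distance, they prove
\[
\delta_{1\to1}\le15\sqrt{t\ln(4/t)}\qquad\text{and}\qquad\delta_{2\to2}\le(1+2\sqrt2)\sqrt t,
\]
and they show that neither distance admits a linear bound. They point out that their results place $\theta(1,1)$ between $1/2$ and $2/3$. We use two of their results, both only in the deduction of Theorem~\ref{thm:main} from the other three theorems.

\begin{Thm}[{\cite[Theorem 2 and Proposition 8]{BGG}}]\label{thm:BGG}
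\leavevmode
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $\delta_{\infty\to1}\le C_\varepsilon(\delta^{\OT}_{\infty\to1})^{1-\varepsilon}$ for all pairs of graphs of equal order.
\item[(b)] For every even $k\ge2$ there are graphs of order $n=\Theta(k^3)$ with $\delta_{1\to1}=k/n$ and $\delta^{\OT}_{1\to1}=1/n$.
\end{enumerate}
\end{Thm}

Part (a), stated there for the cut norm, builds on the thin matchings of Haqi and Oveis Gharan \cite{HOG}. By interpolation it gives $\theta(p,q)\ge1/r$. Our results show that this is optimal exactly when $r\le2$.

Several of our techniques have earlier sources. Closing short pieces of a path into cycles comes from \cite{BGG}, as does the idea of spreading one unmatched node over many branches encoded by marker nodes. Hohmeier, Fraiman and Moosm\"uller \cite[Lemma 3.2]{HFM} compare the Gromov--Wasserstein and bijective distances, with a constant depending on $n$, by making a Birkhoff decomposition sparse and then paying the reciprocal of a weight. We apply that principle to the entries of the coupling. Dropping constraints in Lemma~\ref{lem:cycles} is the method of Beck and Fiala \cite{BF}, and Lemma~\ref{lem:rigid} is a weak form of the known asymmetry of random graphs \cite{KSV}. Section~\ref{sec:general} uses sparsification by expander decomposition \cite{ST}, Matou\v sek's argument for $\ell_s$ Poincar\'e inequalities \cite{Matousek}, degree-preserving rounding along short cycles \cite{CGPSSW}, and Maurey's empirical method \cite{Pisier}. We prove the versions that we need.

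\subsection{Outline}

Section~\ref{sec:norms} collects elementary comparisons between the costs. In Section~\ref{sec:local} we round couplings for the local edit distance, and in Section~\ref{sec:lower} we construct the graphs of Theorem~\ref{thm:lower}. Section~\ref{sec:general} proves Theorem~\ref{thm:upper} and then Theorem~\ref{thm:main}.

\section{Comparisons between Operator Norms}\label{sec:norms}

This section records the facts that let us move between different pairs $(p,q)$.

\begin{Lem}\label{lem:norms}
Let $Q\in\DS$, and abbreviate $c_{p\to q}=c_{p\to q}(Q)$.
\begin{enumerate}
\item[(a)] $c_{p\to q}=c_{q'\to p'}$.
\item[(b)] $c_{\infty\to1}\le c_{p\to q}\le c_{s'\to s}\le1$ for every $s\ge r$.
\item[(c)] $c_{r'\to r}\le2\,c_{\infty\to1}^{1/r}$ for $1\le r<\infty$, and $c_{r'\to r}\le c_{2\to2}^{2/r}$ for $2\le r<\infty$.
\item[(d)] $c_{1\to1}=\frac1n\max_{e\in\supp Q}\sum_{e'}Q_{e'}|D(e,e')|$. For simple graphs and $q<\infty$, $c_{1\to q}=c_{1\to1}^{1/q}$.
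\item[(e)] If $Q$ is a bijection, then $c_{p\to q}\ge n^{-1/r}c_{1\to1}$.
\item[(f)] If $c_{p\to q}=0$, then some bijection has cost $0$.
\end{enumerate}
\end{Lem}

\begin{proof}
We have $c_{p\to q}=\sup\{\langle T_Qg,g'\rangle:\|g\|_p\le1,\ \|g'\|_{q'}\le1\}$. Symmetry of $D$ gives (a). Since $L_s$ norms on a probability space increase with $s$, and $|D|\le1$, we get (b).

For (c), apply the Riesz--Thorin theorem between $(1,\infty)$, where the norm is at most $1$, and either $(\infty,1)$ or $(2,2)$. Passing to complex scalars leaves the $1\to\infty$ and $2\to2$ norms unchanged and at most doubles the $\infty\to1$ norm.

The $1\to q$ norm is the largest $L_q(\mu_Q)$ norm of a column indexed by $\supp Q$. For simple graphs $|D|^q=|D|$, which gives (d).

For (e), let $e$ attain the maximum in (d), and take $g=\sign D(e,\cdot)$. Then $\|g\|_p\le1$ and $T_Qg(e)=c_{1\to1}$. Since $\mu_Q(e)=1/n$, this gives $c_{p\to q}\ge n^{-1/q}c_{1\to1}$. By (a), the same holds with $p'$ in place of $q$.

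In (f), $D$ vanishes on $\supp Q\times\supp Q$, so any bijection contained in $\supp Q$ has cost $0$.
\end{proof}

\section{Optimal Rounding for the Local Edit Distance}\label{sec:local}

In this section we first reduce a coupling to one whose support has few independent cycles. Such a support consists of few paths, and we shortcut the paths on which a bijection would use small entries.

\subsection{Couplings with Few Cycles}

Let $(\rho_i)_{i\in I}$ be finitely many pseudometrics on $V\cup W$ with values in $[0,1]$, and let $\rho=\sum_i\rho_i$. For $e=(x,y)$, write $\rho_i(e)=\rho_i(x,y)$. Fix an integer $\alpha\ge2$. Suppose that $Q\in\DS$ and $L>0$ satisfy
\begin{equation}\label{eq:hyp}
\rho(e)\le L\quad\text{for all }e\in\supp Q,
\qquad
\sum_eQ_e\,\rho_i(e)\le L\quad\text{for all }i\in I.
\end{equation}
For $P\in\DS$, let $\beta(P)$ be the cycle rank of its support, that is, $|\supp P|-2n$ plus the number of connected components. Since the support is bipartite, $\beta(P)$ is the dimension of the space of matrices supported in $\supp P$ whose row and column sums vanish.

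\begin{Lem}\label{lem:cycles}
There is $P\in\DS$ with $\supp P\subseteq\supp Q$, $|\supp P|\le4n$ and $\beta(P)\le4n/\alpha$, such that
\[
\sum_{e:\,P_e\ge1/\alpha}\rho_i(e)\le\alpha L\qquad\text{for all }i\in I.
\]
\end{Lem}

\begin{proof}
Start with $P=Q$. Call $i$ \textit{active} if $\sum_{e\in\supp P}\rho_i(e)>\alpha L$. By the first condition in \eqref{eq:hyp}, at most $|\supp P|/\alpha$ indices are active. We maintain the invariant that $\sum_eP_e\rho_i(e)\le L$ for every active $i$.

Let $P'$ be a vertex of the nonempty polytope
\[
\Big\{P'\in\DS:\ \supp P'\subseteq\supp P,\ \ \sum_eP'_e\rho_i(e)\le L\text{ for all active }i\Big\}.
\]
Then $\beta(P')$ is at most the number of active indices. Otherwise some nonzero $Z$, supported in $\supp P'$ and with vanishing row and column sums, would satisfy $\sum_eZ_e\rho_i(e)=0$ for every active $i$. Both $P'+\varepsilon Z$ and $P'-\varepsilon Z$ would then lie in the polytope for small $\varepsilon$.

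Replace $P$ by $P'$. The active set can only shrink, so the invariant persists. Repeat until a step leaves the support unchanged, which takes at most $n^2$ steps. At that point $m=|\supp P|$ satisfies $\beta(P)\le m/\alpha\le m/2$. Since also $m\le2n+\beta(P)$, we get $m\le4n$ and $\beta(P)\le4n/\alpha$.

The displayed bound in the lemma holds for inactive indices by definition, and for active indices by the invariant.
\end{proof}

\begin{Lem}\label{lem:shortcut}
There is a bijection $\pi$ such that
\[
\rho(x,\pi x)\le(2\alpha-1)L\quad\text{for all }x\in V,
\qquad
\sum_{x}\rho_i(x,\pi x)\le\alpha L+\frac{16n}{\alpha^2}\quad\text{for all }i\in I.
\]
\end{Lem}

\begin{proof}
Take $P$ from Lemma~\ref{lem:cycles}. Call an edge of its support \textit{light} if $P_e<1/\alpha$, and \textit{heavy} otherwise.

We first split the support into chains. A node of degree one lies on an edge of weight $1$, which is heavy and forms a whole component. Every other component has minimum degree at least two. If it is a cycle, we call it one chain, starting at an arbitrary node. Otherwise its edges split into paths, possibly closed, whose ends have degree at least three and whose inner nodes have degree two. These paths are its chains. If there are $k$ of them, the component has at most $2k/3$ nodes of degree at least three, so its cycle rank is at least $k/3$. The total number of chains is therefore at most $3\beta(P)\le12n/\alpha$.

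Two consecutive edges of a chain meet at a node of degree two. Their weights sum to $1$, and every bijection contained in $\supp P$ uses exactly one of them. Suppose that a chain has a light edge. Since $\alpha\ge2$, its edges are alternately light and heavy. After choosing a direction, its light edges are
\[
(x_1,y_1),\ (x_2,y_2),\ \dots,\ (x_j,y_j),
\]
and each $(x_{l+1},y_l)$ with $l<j$ is a heavy edge. A bijection contained in $\supp P$ uses all of these light edges or none of them. In the first case, charge it $\lceil j/\alpha\rceil$ for this chain.

A random bijection with expectation $P$ is charged for a given chain with probability less than $1/\alpha$. Hence some bijection $\pi_0\subseteq\supp P$ has total charge at most
\[
\frac1\alpha\Big(\frac{4n}{\alpha}+\frac{12n}{\alpha}\Big)=\frac{16n}{\alpha^2}.
\]

In each chain for which $\pi_0$ is charged, split the light edges into $\lceil j/\alpha\rceil$ consecutive groups of size at most $\alpha$. Replace each group $(x_a,y_a),\dots,(x_b,y_b)$ by the heavy edges $(x_{l+1},y_l)$, $a\le l<b$, together with the \textit{jump} $(x_a,y_b)$. The new pairs cover the same nodes as the old ones, so the result is a bijection $\pi$. It consists of heavy edges and at most $16n/\alpha^2$ jumps.

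The two nodes of each pair of $\pi$ are joined by a path of at most $2\alpha-1$ edges of $\supp Q$. This gives the first bound. In the second bound, the heavy edges contribute at most $\alpha L$ by Lemma~\ref{lem:cycles}, and each jump contributes at most $1$.
\end{proof}

\subsection{Proof of the Local Edit Bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $L=n\,c_{1\to1}(Q)\le n$. By Lemma~\ref{lem:norms}(f) we may assume $L>0$. Attach to each node a function on $V\times W$ by
\begin{equation}\label{eq:rows}
z_x(v,w)=A(x,v)\quad(x\in V),\qquad z_y(v,w)=B(y,w)\quad(y\in W),
\end{equation}
so that $D((x,y),\cdot)=z_x-z_y$. For $v\in V$, define the pseudometric
\[
\rho_v(a,b)=\sum_{w}Q_{vw}\,|z_a(v,w)-z_b(v,w)|\in[0,1].
\]
Then
\[
\rho(e)=\sum_{e'}Q_{e'}|D(e,e')|
\qquad\text{and}\qquad
\sum_eQ_e\rho_v(e)=\sum_wQ_{vw}\sum_eQ_e|D((v,w),e)|.
\]
Thus \eqref{eq:hyp} follows from Lemma~\ref{lem:norms}(d). Also, for $w,w'\in W$, the column sums of $Q$ and the symmetry of $B$ give $\rho(w,w')=\sum_y|B(y,w)-B(y,w')|$.

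Let $\pi$ be given by Lemma~\ref{lem:shortcut}. For every $v\in V$,
\begin{align*}
\sum_x|A(x,v)-B(\pi x,\pi v)|
&\le\sum_wQ_{vw}\sum_x\Big(|A(x,v)-B(\pi x,w)|+|B(\pi x,w)-B(\pi x,\pi v)|\Big)\\
&=\sum_x\rho_v(x,\pi x)+\sum_wQ_{vw}\,\rho(w,\pi v)\\
&\le\sum_x\rho_v(x,\pi x)+L+\rho(v,\pi v)\\
&\le3\alpha L+\frac{16n}{\alpha^2}.
\end{align*}
Choose $\alpha=\lceil2(n/L)^{1/3}\rceil$, so that $2\le\alpha\le3(n/L)^{1/3}$. The last expression is then at most $(9+4)\,n^{1/3}L^{2/3}$. Dividing by $n$ gives the stated bound.

To compute $\pi$, we find vertices of at most $n^2$ polytopes, each described by a subset of a fixed list of rational constraints. We then find $\pi_0$ as a minimum-weight perfect matching in $\supp P$, placing the charge of each chain on its first light edge. All steps take polynomial time.
\end{proof}

\section{A Lower Bound for the Spectral Distance}\label{sec:lower}

In this section we build two graphs that differ in one node. A coupling can move this node from a source to a sink along a unit flow. The flow branches repeatedly, which spreads its errors over orthogonal directions. A bijection has to cross a large gap in a single step.

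\subsection{A Branching Flow through the Walsh Functions}

Fix $h\ge1$, write $[h]=\{1,\dots,h\}$, and let $\Omega=\{0,1\}^h$. Norms and inner products in this section are unnormalized Euclidean ones. For $S\subseteq[h]$, the Walsh function $\chi_S:\Omega\to\{\pm1\}$ is $\chi_S(\omega)=(-1)^{\sum_{i\in S}\omega_i}$.

Let $S$ be nonempty, let $i=\max S$, and put $S^\circ=S\setminus\{i\}$. The functions $\chi_{S^\circ}$ and $\chi_S$ differ exactly on $\{\omega_i=1\}$. This set is the disjoint union of the $2^{h-i}$ blocks
\[
F_{i,\tau}=\{\omega:\ \omega_i=1,\ (\omega_{i+1},\dots,\omega_h)=\tau\},\qquad\tau\in\{0,1\}^{h-i}.
\]

\begin{Def}
The directed tree $\mathcal T$ has a node for each $S\subseteq[h]$, with label $\chi_S$. For each nonempty $S$ with $\max S=i$, it has a directed path of $2^{h-i}$ arcs from $S^\circ$ to $S$ through new inner nodes. The labels along this path pass from $\chi_{S^\circ}$ to $\chi_S$ by changing sign on one block $F_{i,\tau}$ at each arc.
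\end{Def}

The root of $\mathcal T$ is $\varnothing$, and $\mathcal T$ has $1+\sum_i2^{i-1}2^{h-i}=1+h2^{h-1}$ nodes.

\begin{Def}
The network $\mathcal N$ consists of a copy $\mathcal T^+$ of $\mathcal T$, a copy $\mathcal T^-$ with all arcs reversed, and, for each $S\subseteq[h]$, a \textit{bridge} from the node $S$ of $\mathcal T^+$ to the node $S$ of $\mathcal T^-$. Its source is the root of $\mathcal T^+$, and its sink is the root of $\mathcal T^-$.

Let $M=\Omega\times[h]\times\{0,1\}$ and $K=|M|=2h2^h$. A node $a$ of $\mathcal T^\pm$ with label $\lambda$ has \textit{type} $\pm$ and \textit{pattern} $\zeta_a\in\{\pm1\}^M$, where
\[
\zeta_a(\omega,j,0)=\lambda(\omega),\qquad\zeta_a(\omega,j,1)=\pm\lambda(\omega).
\]
\end{Def}

For each $(\omega,j)$, two patterns of opposite types differ in exactly one of the coordinates $(\omega,j,0)$ and $(\omega,j,1)$. Hence
\begin{equation}\label{eq:gap}
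\text{patterns of opposite types differ in exactly }K/2\text{ coordinates.}
\end{equation}
Each bridge lies on a unique directed path from the source to the sink. Let $f$ be the unit flow that sends $2^{-h}$ along each of these $2^h$ paths. At most one unit passes through any node.

\begin{Lem}\label{lem:flow}
For every $g\in\R^M$,
\[
\sum_{a\to b}f(a,b)\,\langle\zeta_a-\zeta_b,g\rangle^2\le8h^2\|g\|^2,
\]
where the sum is over the arcs of $\mathcal N$.
\end{Lem}

\begin{proof}
First consider the labels in one copy of $\mathcal T$. If $\max S=i$, the path between $S^\circ$ and $S$ is used by the $2^{h-i}$ sets $S'$ with $S'\cap[i]=S$. It therefore carries flow $2^{-i}$. The label differences along it are $\pm2\chi_{S^\circ}1_{F_{i,\tau}}$. For fixed $i$ and $\tau$, the functions $\chi_{S^\circ}$ with $S^\circ\subseteq[i-1]$ restrict to an orthogonal basis on $F_{i,\tau}$, each with squared norm $2^{i-1}$. So, for $u\in\R^\Omega$,
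\[
\sum_{i=1}^h\sum_\tau\sum_{S^\circ\subseteq[i-1]}2^{-i}\,\langle2\chi_{S^\circ}1_{F_{i,\tau}},u\rangle^2
=2\sum_{i=1}^h\sum_\tau\|u1_{F_{i,\tau}}\|^2\le2h\|u\|^2.
\]

Now put $g_l(\omega)=\sum_jg(\omega,j,l)$ for $l\in\{0,1\}$. By the Cauchy--Schwarz inequality, $\|g_0\|^2+\|g_1\|^2\le h\|g\|^2$. A node $a$ of $\mathcal T^\pm$ with label $\lambda$ has $\langle\zeta_a,g\rangle=\langle\lambda,g_0\pm g_1\rangle$. The two trees therefore contribute at most
\[
2h\big(\|g_0+g_1\|^2+\|g_0-g_1\|^2\big)\le4h^2\|g\|^2.
\]
The bridges contribute $2^{-h}\sum_S\langle2\chi_S,g_1\rangle^2=4\|g_1\|^2\le4h\|g\|^2$.
\end{proof}

The elements of $M$ will become nodes of our graphs. The next lemma prevents a bijection from permuting them.

\begin{Lem}\label{lem:rigid}
For all large $K$ there is a graph $R$ on $K$ nodes such that every permutation other than the identity, viewed as a bijection from $R$ to itself, has at least $K/20$ mismatches at some node.
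\end{Lem}

\begin{proof}
Let $R$ be a uniformly random graph, and fix a permutation $\sigma$ that moves exactly $j\ge2$ nodes. At least $j(K-1)/2$ unordered pairs contain a moved node, and $\sigma$ fixes at most $j/2$ of them. So $\sigma$ moves at least $j(K-2)/2$ pairs.

Discard one pair from each nontrivial cycle of the action of $\sigma$ on pairs. For $K\ge10$, the number of moved pairs that remain is $b\ge j(K-2)/4\ge jK/5$. For these pairs $e$, the events $R(e)\ne R(\sigma e)$ are independent and have probability $1/2$. By Hoeffding's inequality, at least $b/4\ge jK/20$ of them occur, except with probability at most $\exp(-b/8)\le\exp(-jK/40)$. Each of these pairs contains one of the $j$ moved nodes, so some node then has at least $K/20$ mismatches.

At most $K^j$ permutations move exactly $j$ nodes, and $\sum_{j\ge2}K^j\exp(-jK/40)<1$ for large $K$.
\end{proof}

\subsection{Proof of the Lower Bound}

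\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$ be large. Form a graph with three kinds of nodes:
\begin{itemize}
\item the \textit{markers} $M$, which carry the graph $R$ of Lemma~\ref{lem:rigid};
\item the nodes of $\mathcal N$;
\item $2K$ \textit{padding} nodes, each with the all-ones pattern, which is a pattern of type $+$.
\end{itemize}
Join a non-marker $a$ to a marker $m$ exactly when $\zeta_a(m)=1$. There are no edges between non-markers. Obtain $G$ by deleting the sink, and obtain $H$ from a second copy by deleting the source. Both graphs have
\[
n=K+2K+(K/2+1)\le4K
\]
nodes, and $h\le\log_2n$.

We first bound the relaxed distance. Let $Q$ be the identity on markers and padding nodes. For each arc $a\to b$ of $\mathcal N$, set $Q_{ab}=f(a,b)$. For each node $a$ of $\mathcal N$ other than the source and sink, let $Q_{aa}$ be one minus the flow through $a$. All other entries are zero. Flow conservation shows that $Q\in\DS$.

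For $e,e'\in\supp Q$, the entry $D(e,e')$ vanishes unless one of the two pairs is an arc $(a,b)$ and the other is a marker pair $(m,m)$. In that case it equals $(\zeta_a(m)-\zeta_b(m))/2$. Hence, after zero rows and columns are deleted, the matrix with entries $\sqrt{Q_e}\,D(e,e')\sqrt{Q_{e'}}$ is
\[
\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},
\qquad
U_{(a,b),m}=\tfrac12\sqrt{f(a,b)}\,\big(\zeta_a(m)-\zeta_b(m)\big).
\]
Its spectral norm is $n\,c_{2\to2}(Q)$, and it also equals $\|U\|$. Lemma~\ref{lem:flow} gives $\|U\|\le\sqrt2\,h$, which proves the first claim.

Now suppose that a bijection $\pi$ has fewer than $K/20$ mismatches at every node. Markers have degree at least $2K$ and non-markers have degree at most $K$, so $\pi$ maps markers onto markers. By Lemma~\ref{lem:rigid}, it fixes each of them. The graph $G$ has one more node of type $+$ than $H$, so $\pi$ maps some node of type $+$ to a node of type $-$. By \eqref{eq:gap}, this node has $K/2$ mismatches, a contradiction.

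Every bijection therefore has $c_{1\to1}(\Pi)\ge K/(20n)\ge1/80$. Lemma~\ref{lem:norms}(e) gives the second claim.
\end{proof}

\section{Rounding for General Operator Norms}\label{sec:general}

In this section we reduce Theorem~\ref{thm:upper} to a problem that is linear in the bijection, and we solve that problem by making the coupling sparse. Until the end of the proof of Theorem~\ref{thm:upper}, we assume $r<\infty$ and fix $Q\in\DS$ with $t=c_{p\to q}(Q)\in(0,1]$.

\subsection{Test Functions and Sparse Couplings}

For $P\in\DS$, $1\le s<\infty$ and $\varphi:V\cup W\to\R$, put
\[
\En_s(P,\varphi)=\Big(\frac1n\sum_{x,y}P_{xy}\,|\varphi(x)-\varphi(y)|^s\Big)^{1/s}.
\]
With $z_a$ as in \eqref{eq:rows}, each $g:V\times W\to\R$ defines a function $\varphi_g(a)=\sum_{e'}z_a(e')g(e')\mu_Q(e')$. It satisfies $\varphi_g(x)-\varphi_g(y)=T_Qg(x,y)$ for all $(x,y)\in V\times W$.

\begin{Def}
A \textit{test} is a pair $(s,\varphi_g)$ in which either $s=q$ and $\|g\|_{L_p(\mu_Q)}\le1$, or $s=p'$ and $\|g\|_{L_{q'}(\mu_Q)}\le1$.
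\end{Def}

In both cases $\|g\|_{L_1(\mu_Q)}\le1$. Together with Lemma~\ref{lem:norms}(a), this shows that every test $(s,\varphi)$ satisfies
\begin{equation}\label{eq:tests}
1\le s\le r,\qquad\En_s(Q,\varphi)\le t,\qquad|\varphi(x)-\varphi(y)|\le1\quad\text{for all }(x,y)\in V\times W.
\end{equation}

\begin{Lem}\label{lem:linear}
If a bijection satisfies $\En_s(\Pi,\varphi)\le\varepsilon$ for every test, then $c_{p\to q}(\Pi)\le2\varepsilon+t$.
\end{Lem}

\begin{proof}
Give $V$ and $W$ the uniform probability measures, and put $\bar A=A/n$ and $\bar B=B/n$. Then $c_{p\to q}(\Pi)=\|\bar A-\Pi\bar B\Pi^\top\|_{p\to q}$.

If $g(v,w)=u(v)$, then $\varphi_g$ equals $\bar Au$ on $V$ and $\bar BQ^\top u$ on $W$. Hence $\|\bar A-\Pi\bar BQ^\top\|_{p\to q}\le\varepsilon$.

If $g(v,w)=u(w)$, then $\varphi_g$ equals $\bar AQu$ on $V$ and $\bar Bu$ on $W$. Hence $\|\bar AQ-\Pi\bar B\|_{q'\to p'}\le\varepsilon$. By \eqref{eq:tests} and Jensen's inequality, also $\|\bar AQ-Q\bar B\|_{q'\to p'}\le t$. Subtracting and taking adjoints gives $\|\bar B(Q-\Pi)^\top\|_{p\to q}\le\varepsilon+t$. The lemma follows from
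\[
\bar A-\Pi\bar B\Pi^\top=(\bar A-\Pi\bar BQ^\top)+\Pi\bar B(Q-\Pi)^\top.\qedhere
\]
\end{proof}

A sparse coupling that does well on all tests is easy to round.

\begin{Lem}\label{lem:threshold}
Let $\kappa\ge1$ and $\tau>0$. Suppose that $P\in\DS$ has at most $\kappa n$ nonzero entries and that $\En_s(P,\varphi)\le\tau$ for every test. Then some bijection satisfies $\En_s(\Pi,\varphi)\le2\sqrt{3\kappa\tau}$ for every test.
\end{Lem}

\begin{proof}
Let $\alpha=\sqrt{3\kappa/\tau}$. For $s\in\{q,p'\}$, a random bijection with expectation $P$ contains on average at most $\kappa n\alpha^{-s}$ pairs $e$ with $P_e<\alpha^{-s}$. By Markov's inequality, some bijection contains at most $3\kappa n\alpha^{-s}$ such pairs for both values of $s$. On these pairs we use $|\varphi(x)-\varphi(y)|\le1$, and on the other pairs we use $1\le\alpha^sP_e$. This gives
\[
\En_s(\Pi,\varphi)^s\le\alpha^s\tau^s+3\kappa\alpha^{-s}.
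\]
Therefore $\En_s(\Pi,\varphi)\le\alpha\tau+3\kappa/\alpha=2\sqrt{3\kappa\tau}$.
\end{proof}

We give two ways to find such a coupling. The first loses a factor of order $\log n$, and we use it when $n$ is at most polynomial in $1/t$.

\begin{Lem}\label{lem:expander}
For every integer $J\ge0$ there is $P\in\DS$ with at most $2(J+1)n$ nonzero entries such that every test satisfies
\[
\En_s(P,\varphi)\le8r\log_2(2n)\,t+2^{-J/r}.
\]
\end{Lem}

\begin{proof}
Let $\gamma=1/(4\log_2(2n))$, and let $X$ be a nonnegative matrix on $V\times W$, viewed as a weighted bipartite graph. For a node set $U$, let $d_U$ denote weighted degree inside $U$, extended additively to subsets. Call $U$ an \textit{expander} if, for every $S\subseteq U$, the weight between $S$ and $U\setminus S$ is at least $\gamma\min\{d_U(S),d_U(U\setminus S)\}$.

Start with the single part $V\cup W$, and split parts along violating cuts until all parts are expanders. Charge each cut to the side with fewer nodes, at rate $\gamma$ per unit of degree. Each node is charged at most $\log_2(2n)$ times, and the degrees sum to twice the total weight. So at most half of the total weight of $X$ lies between different parts.

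Let $U$ be one of the parts, and let $X^U$ be the restriction of $X$ to $U$. We claim that every nonnegative matrix $Y$ with the same row and column sums as $X^U$ satisfies
\begin{equation}\label{eq:poincare}
\sum_{x,y}Y_{xy}|\varphi(x)-\varphi(y)|^s\le\Big(\frac{2s}{\gamma}\Big)^s\sum_{x,y}X^U_{xy}|\varphi(x)-\varphi(y)|^s
\end{equation}
for all $\varphi$ and all $s\ge1$. Subtracting a constant, assume that $0$ is a $d_U$-weighted median of $\varphi$ on $U$. Put $\psi=|\varphi|^s\sign\varphi$ and $\Sigma=\sum_{a\in U}d_U(a)|\varphi(a)|^s$. Integrate the expansion inequality over the sets $\{\psi>\lambda\}$ and $\{\psi<-\lambda\}$ for $\lambda>0$. The mean value theorem and H\"older's inequality then give
\begin{align*}
\gamma\Sigma\le\sum_{x,y}X^U_{xy}|\psi(x)-\psi(y)|
&\le s\sum_{x,y}X^U_{xy}|\varphi(x)-\varphi(y)|\max\{|\varphi(x)|,|\varphi(y)|\}^{s-1}\\
&\le s\Big(\sum_{x,y}X^U_{xy}|\varphi(x)-\varphi(y)|^s\Big)^{1/s}\Sigma^{1-1/s}.
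\end{align*}
The left side of \eqref{eq:poincare} is at most $2^{s-1}\Sigma$, so the claim follows.

We can choose $Y$ so that its support is a forest: while the support has a cycle, shift weight alternately along it until an entry vanishes. Doing this in every part uses fewer than $2n$ nonzero entries in total.

Apply this construction to $X=Q$, then to the weight left between the parts, and so on, for $J$ rounds. The final remainder has total weight at most $2^{-J}n$. Replace it by a forest with the same row and column sums. The sum $P$ of all these forests lies in $\DS$ and has at most $2(J+1)n$ nonzero entries. By \eqref{eq:tests} and \eqref{eq:poincare}, every test has $\En_s(P,\varphi)^s\le(2st/\gamma)^s+2^{-J}$, and the lemma follows.
\end{proof}

The second way has only an additive error, which tends to zero as $n$ grows.

\begin{Lem}\label{lem:additive}
There is an absolute constant $n_0$ such that, if $n\ge n_0$, some $P\in\DS$ with at most $4n$ nonzero entries satisfies
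\[
\En_s(P,\varphi)^s\le t^s+4r\,n^{-1/5}
\]
for every test.
\end{Lem}

\begin{proof}
Let $\eta=n^{-1/5}$, which we may assume is at most $1/2$, and let $\ell_0=2\log_2(2n)+2$. A graph on $2n$ nodes with more than $4n$ edges has a subgraph of minimum degree at least three. Breadth-first search in this subgraph finds a cycle of length at most $\ell_0$.

Start with $P=Q$. While $|\supp P|>4n$, take a cycle of length $\ell\le\ell_0$ in the support. Give its edges alternating signs $\sigma_e$, and let $b$ be its smallest entry. With a fresh uniform sign $\epsilon$, add $\epsilon b\sigma_e$ to each entry of the cycle. The matrix stays in $\DS$. Its support never grows, and it shrinks with probability at least $1/2$. So the process stops almost surely.

Fix $u\in[0,1]^{V\times W}$, and consider $Z=\sum_eu_eP_e-\eta\sum_eP_e^2$. One step changes $Z$ by
\[
\Delta Z=\epsilon b\sum_{e\text{ on the cycle}}\sigma_e(u_e-2\eta P_e)-\eta\ell b^2.
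\]
Since $|u_e-2\eta P_e|\le1$, the choice $\lambda=2\eta/\ell_0$ gives, conditionally on the past,
\[
\Ex\exp(\lambda\Delta Z)\le\exp\big(\lambda^2b^2\ell^2/2-\lambda\eta\ell b^2\big)\le1.
\]
Thus $\exp(\lambda Z)$ is a nonnegative supermartingale. We always have $0\le\sum_eP_e^2\le n$, so Markov's inequality shows that the final matrix satisfies
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_eu_e(P_e-Q_e)>2\eta n\Big)\le\exp(-2\eta^2n/\ell_0).
\end{equation}

For a test $(s,\varphi)$, the vector $\xi=(\varphi(x)-\varphi(y))_{(x,y)}$ lies in the convex hull of the $2n^2$ vectors $\pm D(\cdot,e')$. Sample $m=\lceil2\eta^{-2}\ln(4n^2)\rceil$ of these vectors independently, each with expectation $\xi$. By Hoeffding's inequality and a union bound over the $n^2$ coordinates, their average $\hat\xi$ satisfies $\|\xi-\hat\xi\|_\infty\le\eta$ with positive probability.

The number of possible averages is at most $(2n^2)^m=\exp(O(n^{2/5}\log^2n))$. The bound in \eqref{eq:tail} is $\exp(-\Omega(n^{3/5}/\log n))$. So, for large $n$, some outcome $P$ avoids the event in \eqref{eq:tail} for $u=|\hat\xi|^s$, for every average $\hat\xi$ and both $s\in\{q,p'\}$. The function $|\cdot|^s$ is $s$-Lipschitz on $[-1,1]$. For this $P$ and every test, therefore,
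\[
\En_s(P,\varphi)^s\le\En_s(Q,\varphi)^s+2\eta+2s\eta\le t^s+4r\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of the General Bound and the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $n\ge\max\{n_0,(4rt^{-r})^5\}$. Then $4rn^{-1/5}\le t^r\le t^s$. So Lemma~\ref{lem:additive} gives a coupling to which Lemma~\ref{lem:threshold} applies with $\kappa=4$ and $\tau=2t$.

Otherwise $\log_2(2n)=O(r\log_2(2/t))$. Apply Lemma~\ref{lem:expander} with $J=\lceil r\log_2(1/t)\rceil$, so that $2^{-J/r}\le t$. Lemma~\ref{lem:threshold} then applies with
\[
\kappa=O\big(r\log_2(2/t)\big)\qquad\text{and}\qquad\tau=O\big(r^2\,t\log_2(2/t)\big).
\]
In both cases, Lemmas~\ref{lem:threshold} and~\ref{lem:linear} give a bijection of cost at most
\[
4\sqrt{3\kappa\tau}+t=O\big(r^{3/2}\sqrt t\,\log_2(2/t)\big).\qedhere
\]
\end{proof}

We can now determine all the exponents.

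\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $1\le r\le2$. By Lemma~\ref{lem:norms}(b), (c) and Theorem~\ref{thm:BGG}(a), for every $\varepsilon\in(0,1)$,
\[
\delta_{p\to q}\le2\,\delta_{\infty\to1}^{1/r}
\le2\,C_\varepsilon^{1/r}\big(\delta^{\OT}_{\infty\to1}\big)^{(1-\varepsilon)/r}
\le2\,C_\varepsilon^{1/r}\big(\delta^{\OT}_{p\to q}\big)^{(1-\varepsilon)/r}.
\]
Hence $\theta(p,q)\ge1/r$. The graphs of Theorem~\ref{thm:lower} have $\delta^{\OT}_{p\to q}\le\delta^{\OT}_{2\to2}=O(\log n/n)$ and $\delta_{p\to q}\ge n^{-1/r}/80$. Hence $\theta(p,q)\le1/r$.

Let $2\le r<\infty$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:norms}(f) give $\theta(p,q)\ge1/2$. By Lemma~\ref{lem:norms}(b) and (c), the graphs of Theorem~\ref{thm:lower} have $\delta^{\OT}_{p\to q}=O((\log n/n)^{2/r})$, while $\delta_{p\to q}\ge n^{-1/r}/80$. Hence $\theta(p,q)\le1/2$.

Let $r=\infty$ and $(p,q)\ne(1,\infty)$. By Lemma~\ref{lem:norms}(a) we may assume that $p=1$ and $q<\infty$. By Lemma~\ref{lem:norms}(d), both distances are the $1/q$-th powers of the corresponding distances for $(1,1)$, so $\theta(1,q)=\theta(1,1)$. Theorem~\ref{thm:local} gives $\theta(1,1)\ge2/3$. The graphs of Theorem~\ref{thm:BGG}(b) have $\delta_{1\to1}=\Theta(k^{-2})$ and $\delta^{\OT}_{1\to1}=\Theta(k^{-3})$, so $\theta(1,1)\le2/3$.

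Finally, $c_{1\to\infty}$ takes only the values $0$ and $1$. By Lemma~\ref{lem:norms}(f), $\delta_{1\to\infty}=\delta^{\OT}_{1\to\infty}$.
\end{proof}

\section{Conclusions}

We have determined, for every $\ell_p\to\ell_q$ operator norm, the exponent with which the Gromov--Wasserstein relaxation controls the bijective distance between graphs. For the local edit distance, the order $t^{2/3}$ is exact up to a constant and is achieved by an efficient rounding. For the spectral distance, no rounding method can improve on the exponent $1/2$. Some finer questions are not answered here.

\begin{itemize}
\item For finite $r$, we determine the exponent but not the logarithmic factors. For the spectral distance, where does the worst case lie between $\sqrt{t/\log(1/t)}$ and $\sqrt t$? For the same reason, our results do not address the constant in Lov\'asz's conjecture.
\item Does Theorem~\ref{thm:upper} hold without the logarithm, or with a constant independent of $r$?
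\item The graphs of Theorem~\ref{thm:lower} differ in a single node. Which exponents hold if the bijection may leave a small fraction of the nodes unmatched?
\end{itemize}

\end{document}
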